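# The exact bag size needed by finite-dimensional feature maps for multiple-instance classification

Claude

*Autonomous unpublished manuscript*

**Abstract** Many multiple-instance (MI) methods replace each bag by one or a few feature vectors and then apply a hyperplane. We determine when this can be done without changing any label. The feature maps may be arbitrary and may depend on the data, but their dimension must be bounded independently of the dataset, and no margin is assumed. For the standard MI assumption with bags of size $m$ in $\mathbb R^d$, $d\ge2$, the least number of vectors per bag is exactly $\min(m,d-1)$. We also classify all such reductions between rules for pooling instance labels when $d\ge m+1$: a rule $F$ on $m$ instances reduces to a rule $G$ if and only if $F$ is obtained from $G$ by substituting signed parities for its inputs. The condition on $d$ is sharp. The lower bounds exclude every finite dimension, but they give no explicit rate of growth with the size of the dataset.

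**Keywords** Multiple-instance learning · Set kernels · Sign-rank · Real algebraic geometry

## 1 Introduction

A molecule is active when at least one of its shapes binds to a target, and an image shows an object when at least one of its regions does. Multiple-instance (MI) learning models such examples as *bags* of instances, with one label per bag (Dietterich et al. 1997). The disjunction makes instance-based support vector machines nonconvex (Andrews et al. 2003). Doran and Ray (2014) showed that this is unavoidable: no optimization program whose solutions map continuously to instance hyperplanes is sound, complete, and convex.

Their theorem leaves open the option of changing the representation. A set kernel maps each bag to a single vector (Gärtner et al. 2002), and Doran and Ray prove that normalized set kernels are complete once the degree is adapted to the margin. One might also keep two or three vectors per bag, or pool their labels by another rule, such as a threshold on the count of positive instances (Weidmann et al. 2003).

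What can such a change achieve? We require that every labeling produced by a hyperplane remains available, in a dimension that does not grow with the dataset. We assume no margin and put no other restriction on the feature maps. We obtain two exact answers.

* In $\mathbb R^d$ with $d\ge m+1$, a pooling rule $F$ on $m$ instances can be replaced by a rule $G$ exactly when $F$ is $G$ applied to signed parities of the instance labels (Theorem 2).
* Under the standard assumption in $\mathbb R^d$, $d\ge2$, bags of size $m$ can be replaced by bags of size $\min(m,d-1)$. No smaller size suffices, whatever the new rule (Theorem 3).

The closest earlier work concerns a single target vector, where the least dimension is the *sign-rank*. Minsky and Papert (1969) showed that polynomials of bounded degree cannot represent an intersection of two halfspaces. For arbitrary features, Bun et al. (2021) showed that intersection can raise sign-rank quasipolynomially, and Bun and Juvekar (2026) proved a bound of $2^{\Omega(d)}$ for two halfspaces in $\mathbb R^d$. Jayaram (2026) and Agarwal et al. (2026) separate multi-vector from single-vector retrieval models. These bounds grow with the source dimension, and they do not say whether some finite dimension suffices for a fixed $d$. Hatami et al. (2022) raised that question for two halfspaces and explained why the standard methods cannot settle it. It corresponds to the smallest nontrivial case of our classification. We know of no earlier result of this kind for two or more target vectors.

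Section 3 shows that, very close to point–line incidences, any finite list of bounded-rank matrices can be rescaled to have polynomial joint moments. This forces their signs to vary as parities. The matching upper bound in Sect. 4 adapts the Bröcker–Scheiderer theory of short semialgebraic descriptions (Bröcker 1991; Scheiderer 1989).

## 2 Pooling rules, reductions, and parities in MI classification

A bag of size $m$ is a tuple $B=(x_1,\dots,x_m)$ of instances in $\mathbb R^d$, with repetitions allowed. We apply a hyperplane $(w,b)$ only to instances that do not lie on it.

**Definition 1** (Pooling Rule) A *pooling rule* is a function $F:\{\pm1\}^m\to\{\pm1\}$. Under $F$, the hyperplane $(w,b)$ gives $B$ the label $F(\sigma)$, where $\sigma_j=\operatorname{sign}(\langle w,x_j\rangle+b)$. The standard rule $\mathrm{OR}_m$ equals $+1$ when some $\sigma_j=+1$.

**Definition 2** (Reduction) The rule $F$ in $\mathbb R^d$ *reduces* to $G:\{\pm1\}^k\to\{\pm1\}$ if there is a finite $D$ with the following property. Given any finite sets of bags and hyperplanes in $\mathbb R^d$, the bags can be mapped to bags of size $k$ in $\mathbb R^D$, and the hyperplanes to hyperplanes in $\mathbb R^D$, so that each new label under $G$ equals the old label under $F$.

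The maps may depend on both finite sets, and they need not be continuous or computable. Each new instance may depend on the whole of the old bag. A complete set kernel of finite dimension gives a reduction with $k=1$.

**Definition 3** (Parity Map) A map $A:\{\pm1\}^m\to\{\pm1\}^k$ is a *parity map* if $A_i(\sigma)=\varepsilon_i\prod_{j\in I_i}\sigma_j$ for some signs $\varepsilon_i$ and sets $I_i$. Equivalently, $A$ is affine over $\mathbb F_2$.

## 3 Theoretical analysis of bounded-rank kernels

A *point* is $p=(u,z)\in\mathbb R\times\mathbb R^m$, and a *line* is $\ell=(a,v)\in\mathbb R^m\times\mathbb R^m$. The *height* of $p$ over $\ell$ is

$$h(p,\ell)=z-ua-v\in\mathbb R^m .$$

We write $|h|$ for the maximum norm and take signs coordinatewise. The *$n$-grid* consists of the points and lines for which $u$, $z_j$, $a_j$, and $v_j-\frac12$ are integers in $[-n,n]$.

**Theorem 1** *For all $m,k,D$ there is an $n$ with the following property. Let $T_1,\dots,T_k$ be real matrices of rank at most $D$ with no zero entries, indexed by the points and lines of the $n$-grid. Then there is a parity map $A$ such that, for every $\sigma\in\{\pm1\}^m$, some pair $(p,\ell)$ has*

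$$\operatorname{sign}h(p,\ell)=\sigma,\qquad (\operatorname{sign}T_i(p,\ell))_{i\le k}=A(\sigma).$$

The proof takes several successive limits, so we work in a countably saturated nonstandard universe with Loeb measure (Loeb 1975). A number is *limited* if it is bounded by a standard number, and *appreciable* if it is limited and not infinitesimal. We use *overspill*: an internal property of all standard positive integers also holds for all sufficiently small unlimited ones.

Named functions and sets of pairs are internal and internally Borel. A *kernel of rank at most $D$* is a function $T(p,\ell)=\langle\phi(p),\psi(\ell)\rangle$ with $D$-dimensional features. Ranks are always standard. A *rectangle* is a set of points times a set of lines, and a *weight* is a function $\alpha(p)\beta(\ell)$ with $\alpha,\beta\ge0$. Multiplying by a weight does not increase rank.

### 3.1 Windows and flat functions

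For $\lambda,\mu>0$, the change of coordinates

$$u=u_0+\lambda u',\quad z=ua_0+c+\lambda\mu z',\quad a=a_0+\mu a',\quad v=c-\mu u_0a'+\lambda\mu v' \tag{1}$$

acts separately on points and lines and gives $h=\lambda\mu h'$. It therefore preserves ranks, rectangles, and signs of heights.

A *window* is such a coordinate system, together with an unlimited power of two $\rho$ and a number $N$ with $N/\rho^2$ unlimited. It defines distributions $P_s$ on pairs, under which

$$u\in[0,\rho),\quad a\in[0,\rho)^m,\quad z\in[0,N)^m,\quad h\in[-s,s]^m$$

are independent and uniform. For limited $s$, drawing $v$ uniformly in place of $z$ changes $P_s$ by an infinitesimal amount in total variation. We use that version when conditioning on $\ell$. Unless a distribution is specified, "null" and "a.e." refer to $P_s$ for *every* standard $s>0$, and "positive probability" refers to *some* standard $s>0$.

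We use (1) at random in two ways.

**Zooms** Let $\lambda,\mu,\rho'$ be powers of two, with $\rho'$ unlimited, $\lambda\rho',\mu\rho'\le\rho$, and $\lambda\mu\rho'^3\le\rho^2$. Choose $u_0$ uniformly among the multiples of $\lambda\rho'$ in $[0,\rho)$. Choose each coordinate of $a_0$ in the same way among the multiples of $\mu\rho'$, and choose $c$ uniformly in $[0,N)^m$. This gives a random window with parameters $(\rho',\rho'^3)$. The average of its $P_s$ is infinitesimally close to the old $P_{\lambda\mu s}$ in total variation. Hence a set that is null for the latter is null for $P_s$ in almost every new window, and expectations of bounded functions are preserved on average.

**Frames** A *frame* is (1) with $\lambda=\mu=1$ and $(u_0,a_0,c)$ uniform in $[0,\rho)^{1+m}\times[0,N)^m$. A pair with fixed limited frame coordinates has a fixed height, and its $(u,a,z)$ is uniform up to infinitesimal error. In almost every frame, a null set therefore has infinitesimal volume in every standard bounded box.

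A *band function* is a function of pairs that has a standard bound and vanishes for $|h|>s$, with $s$ standard. Let $E^a_\epsilon$ average over the dyadic cube of side $\epsilon$ containing $a$, with $(p,h)$ fixed. Let $E^u_\epsilon$ average over the dyadic interval of length $\epsilon$ containing $u$, with $(\ell,h)$ fixed. A band function $f$ is *flat* if $E^a_{1/\rho}f-E^a_\rho f$ and $E^u_{1/\rho}f-E^u_\rho f$ are infinitesimal in $L^2(P_s)$.

**Lemma 1** *Given countably many band functions, there is a zoom with $\lambda\mu=1$ in almost every window of which they are all flat.*

*Proof* Write $\rho=2^L$ and suppose $|f|\le1$. The averaging operators are nested conditional expectations, so

$$e(i)=\|E^u_{2^{-i}}f\|^2-\|E^a_{2^i}f\|^2,\qquad -L\le i\le L,$$

is nondecreasing with values in $[-1,1]$. Put $l=\lfloor\sqrt L\rfloor$. For some $i$, the increment $e(i+l)-e(i-l)$ is infinitesimal. By orthogonality, it equals

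$$\|E^u_{2^{-i-l}}f-E^u_{2^{-i+l}}f\|^2+\|E^a_{2^{i-l}}f-E^a_{2^{i+l}}f\|^2 .$$

Take $\lambda=2^{-i}$, $\mu=2^i$, and $\rho'=2^l$. For countably many functions, extend the corresponding $e_1,e_2,\dots$ to an internal sequence of nondecreasing functions into $[-1,1]$, and use $\sum_j2^{-j}e_j$. □

The next lemma obtains vertical invariance from the two horizontal invariances. It is in the spirit of differentiation on the Heisenberg group (Cheeger and Kleiner 2010).

**Lemma 2** *If $f$ is flat, then for almost every frame there is a bounded measurable $g:\mathbb R^m\to\mathbb R$ such that $\int_Kf\approx\int_Kg(h)$ for every standard bounded box $K$ of pairs.*

*Proof* The standard parts of $\int f\zeta$, for standard continuous compactly supported $\zeta$, define a bounded measurable density $\Gamma$. In these integrals we may replace $f$ by $E^a_{1/\rho}f$, since $\zeta$ is continuous. In almost every frame we may then replace it by $E^a_\rho f$, which does not depend on $a$. Thus $\Gamma=\Gamma_1(p,h)$ a.e., and likewise $\Gamma=\Gamma_2(\ell,h)$ a.e.

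Fix $h$ and $u\ne u'$. The map $(a,v)\mapsto(ua+v+h,\,u'a+v+h)$ is an affine bijection. By Fubini's theorem, $\Gamma_1(p,h)=\Gamma_1(p',h)$ for almost all $(p,p',h)$. □

### 3.2 Comparing different heights

**Lemma 3** *Let $T$ have rank at most $D$, and let $0<t<t'$. Suppose that $n$ pairs satisfy $|T(p_i,\ell_i)|>t'$, and $|T(p_i,\ell_j)|\le t$ for $i\ne j$. Then $n\le(3/(1-t/t'))^D$.*

*Proof* Divide each row by its diagonal entry. The rows then lie in the unit ball of a subspace of $\ell_\infty^n$ of dimension at most $D$, at mutual distance at least $1-t/t'$. Compare volumes. □

**Lemma 4** *Let $T$ have rank at most $D$, and suppose $|T|\le1$ a.e. on $|h|\le\frac12$. Then $|T|\le C(1+|h|)^C$ a.e., for a standard $C$.*

*Proof* Put $n=6^D+1$ and $\epsilon=n^{-2}$. It suffices to show that a bound $t$, valid a.e. on $|h|\le s$, implies the bound $2t$ a.e. on $|h|\le(1+\epsilon)s$.

Suppose not, and let $f$ indicate the pairs that violate the second bound. By Lemmas 1 and 2, there is a frame in which the first bound still holds a.e. and $f$ has a nonzero density $g(h)$. Take $h_*$ in the support of $g$. For $1\le i,j\le n$, set

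$$p_i=(i,(1-\epsilon i^2)h_*),\qquad \ell_j=(-2\epsilon jh_*,\ \epsilon j^2h_*).$$

Then $h(p_i,\ell_j)=(1-\epsilon(i-j)^2)h_*$, which has norm less than $s$ for $i\ne j$. Perturb these points and lines independently within small standard boxes. The $n$ diagonal events $|T|>2t$ are independent and have positive probability, while all off-diagonal entries are almost surely at most $t$ in absolute value. This contradicts Lemma 3. □

Lemma 4 needs a null exceptional set. We obtain one from a small exceptional set by deleting points and lines. It is essential that $q$ below does not depend on $s$.

**Lemma 5** *For standard $D$ and $\delta>0$ there is a standard $q>0$ with the following property. Let $T$ have rank at most $D$, with $P_1(|T|>1)\le q$. Let $P_s(M)\ge\delta$ for some standard $s$, and let $Z$ be null. Then there are a window, reached by (1) with $\lambda\mu=1$, and a rectangle $R$, such that $Z$ is null, $P_s(M\cap R)\ge\delta/2$, and $|T|\le2$ a.e. on $R\cap\{|h|\le\frac12\}$.*

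*Proof* Set $t_j=2-2^{-j}$, $s_j=(1+2^{-j})/2$, and $K_{j+1}=K_j^{5/4}$, where $K_0$ is a large standard number. Put $q=K_0^{-2}$. Starting from the rectangle $R_0$ of all pairs, we construct decreasing rectangles $R_j$. Let $f_j$ indicate the pairs of $R_j$ with $|T|>t_j$ and $|h|\le s_j$. We track

$$\Pi_j=P_s(M\cap R_j)-K_j\,\mathbb E_{P_1}f_j,\qquad \Pi_0\ge\delta-1/K_0 .$$

By Lemma 1, pass to a window in which $f_j$ is flat, $Z$ is null, and $\Pi_j$ has fallen by at most $1/K_j$. As long as $\Pi_j\ge0$, we have $\mathbb E_{P_1} f_j\le1/K_j$. Put $\theta=K_j^{-3/4}$. Obtain $R_{j+1}$ by deleting each point or line given which the conditional $P_1$-mean of $f_j$ exceeds $\theta$. The marginals of $P_s$ and $P_1$ agree up to infinitesimals, so Markov's inequality bounds the deleted $P_s$-mass by $3K_j^{-1/4}$. We claim that

$$\mathbb E_{P_1}f_{j+1}\le C^{j+1}\theta^2,\qquad C=C(m,D). \tag{2}$$

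Let $\eta=2^{-j-5}$. Draw a frame and a uniform $h_0\in[-1,1]^m$, and consider the box

$$|u|,\ |z-h_0|,\ |a|,\ |v|\le\eta .$$

Its heights are within $3\eta$ of $h_0$. So if it meets the support of $f_{j+1}$, it lies inside $|h|\le s_j$. For almost every such box, flatness gives the following. After discarding an infinitesimal fraction of points and lines, each undeleted point or line has $f_j=1$ with at most a fraction $\theta'=2\theta\eta^{-m}$ of its partners in the box.

Let $\tau$ be the fraction of pairs of the box that remain and have $f_{j+1}=1$. If $\tau>0$, draw $n=(12\cdot2^j)^D+1$ of these pairs independently. Since $f_{j+1}\le f_j$, each drawn line has density at most $\theta'/\tau$ relative to a uniform line of the box. A given off-diagonal pair therefore has $f_j=1$ with probability at most $\theta'^2/\tau$. By Lemma 3, some off-diagonal pair always has $f_j=1$. Hence $\tau\le n^2\theta'^2$, and averaging over boxes gives (2).

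One round thus lowers $\Pi$ by at most $(C^{j+1}+4)K_j^{-1/4}$. For large $K_0$, these losses and $1/K_0$ total less than $\delta/2$. So for every standard $j\ge1$ there are coordinates with $\lambda\mu=1$, parameters with $\rho,N/\rho^2>j$, and a rectangle $R$ such that

* $P_s(M\cap R)\ge\delta/2$;
* $P_{1/2}(R\cap\{|T|>2\})<1/j$;
* $P_i(Z)<1/j$ for $i=1,\dots,j$.

Overspill completes the proof. □

**Lemma 6** *Let $T$ be a kernel that is unlimited with positive probability, and let $Z$ be null. There is an unlimited $j$ such that, for $\kappa=16^{-j}$, the kernel is unlimited with positive $P_\kappa$-probability, and $Z$ is $P_{\kappa s}$-null for every standard $s>0$.*

*Proof* By overspill, there are an unlimited $\Theta$ and standard $s_0,\delta>0$ such that $M=\{|T|>\Theta^2\}$ has $P_{s_0}(M)\ge\delta$. Take $q$ from Lemma 5. We claim that $P_\kappa(|T|>\Theta)>q$ for every standard $j$.

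Otherwise, rescale the whole window by $\lambda=\mu=\sqrt\kappa$, which turns $P_\kappa$ into $P_1$, and apply Lemma 5 to $T/\Theta$. By Lemma 4, $T/\Theta$ is limited a.e. on the resulting rectangle. This is impossible, because the rectangle meets $M$ with positive probability.

For standard $j$ we also have $P_1(Z)\le\kappa^{m+1}$. Apply overspill to both inequalities, and use $P_{\kappa s}(Z)\le(\kappa s)^{-m}P_1(Z)$. □

### 3.3 Normalizing a kernel

**Lemma 7** *Suppose that $\alpha(p)\ge\beta(\ell)$ on a set $M$ of positive probability. Then some rectangle meets $M$ with positive probability and satisfies $\alpha\ge\beta$ on all its pairs of limited height.*

*Proof* For an integer vector $j$, define

$$X_j=[0,\rho)\times\rho^2(j+[-1,3)^m),\qquad Y_j=[0,\rho)^m\times\rho^2(j+[0,1)^m).$$

A point with $0\le u<\rho$ at limited height over a line of $Y_j$ lies in $X_j$. Keep one residue class of $j$ modulo 4 that carries a positive part of $M$. The remaining $X_j$ are disjoint.

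Under a $P_s$ that charges this part, draw $\ell$ and two conditionally independent points $p,p'$. By Cauchy–Schwarz and symmetry, with positive probability both pairs lie in $M$ and $\alpha(p)\ge\alpha(p')\ge\beta(\ell)$.

Let $\tau$ be the fraction of $X_j$ on which $\alpha$ lies in the closed interval between $\alpha(p')$ and $\alpha(p)$. For independent uniform points of $X_j$, we would have $\Pr(\tau\le t)\le2t$. Given $j$, the actual law of $(p,p')$ has density at most $(16/\epsilon)^m$ relative to that product law on $|u-u'|\ge\epsilon\rho$. So $\tau$ is almost surely appreciable.

Choose $\gamma_j$ as the value of $\alpha$ at an independent uniform point of $X_j$. With positive probability, $(p,\ell)\in M$ and $\alpha(p)\ge\gamma_j\ge\beta(\ell)$. Fix thresholds for which this remains true, and take the rectangle

$$\bigcup_j\{p\in X_j:\alpha\ge\gamma_j\}\times\bigcup_j\{\ell\in Y_j:\beta\le\gamma_j\}.\qquad\square$$

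The next result rests on a dichotomy. Either a suitably scaled kernel has one order of magnitude along each line, or a step of Gaussian elimination lowers its rank with negligible error.

**Proposition 1** *Let $T$ have rank at most $D$ and be unlimited with positive probability, and let $Z$ be null. There are a window in which $Z$ is null, a weight $\omega$, and a kernel $T'$ of rank at most $D$, with the following properties.*

1. *The rectangle $\{\omega>0\}$ has positive probability.*
2. *A.e. on this rectangle, $T'$ is appreciable, $T'\approx\omega T$, and $\omega\approx0$.*
3. *Either $T'$ has rank less than $D$, or the window is the original one.*

*Proof* We use induction on $D$. The case $D=0$ is vacuous. Write $T=\langle\phi,\psi\rangle$. For a generic vector $e$, the function $g(p)=\langle e,\phi(p)\rangle$ is nonzero at Lebesgue-almost every point with $\phi(p)\ne0$. Put $S=T/g$ where $g\ne0$. For standard $s$, draw $\ell$ and two conditionally independent points $p,p'$ under $P_s$.

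*Case I: for some $s$, with positive probability, $g(p')\ne0$ and*

$$\frac{|T(p,\ell)|}{1+|g(p)S(p',\ell)|}\quad\text{is unlimited.}$$

Partition the lines into *cells*, using dyadic cubes of side $1/\rho$ for $a$ and of side 1 for $v$. The points with $0\le u<\rho$ at height at most $s$ over some line of a cell lie in a common tube. Its volume is $(1+1/s)^m$ times the corresponding volume for a single line. Choose a pivot $p_0$ uniformly in each tube, and replace any pivot with $g(p_0)=0$ by an arbitrary point with $g\ne0$. Define

$$T_0(p,\ell)=g(p)S(p_0,\ell),$$

where $p_0$ is the pivot of the cell of $\ell$. By averaging, we can fix the pivots and an unlimited $\Theta$ so that $|T|>\Theta(1+|T_0|)$ with positive probability.

Apply Lemma 7 to $1/|g(p)|$ and $|S(p_0,\ell)|$, or to their negatives. This gives a rectangle that retains a positive part of the last event. On its pairs of limited height, $\max(1,|T_0|)$ is either always 1 or always $|g(p)||S(p_0,\ell)|$. So there is a weight $\omega_1$ such that $\omega_1T$ is unlimited with positive probability, and

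$$\omega_1\max(1,|T_0|)\le1\quad\text{at all limited heights.} \tag{3}$$

Apply Lemma 6 to $\omega_1T$, and zoom with $\rho'=2^j$, $\lambda=\rho/2^j$, and $\mu=8^{-j}/\rho$, so that $\lambda\mu=\kappa$. In a new window, $a$ ranges over a dyadic cube of side $4^{-j}/\rho$, and $v$ varies by an infinitesimal amount because $u_0=0$. So the lines of almost every new window lie in a single cell. Choose such a window in which $Z$ is null and $\omega_1T$ is unlimited with positive probability. The pivot is now fixed, and

$$T_1=\omega_1(T-T_0)=\omega_1\Big\langle\phi(p)-\frac{g(p)}{g(p_0)}\phi(p_0),\ \psi(\ell)\Big\rangle$$

has rank at most $D-1$, since the first vector is orthogonal to $e$. By (3), $T_1$ is unlimited with positive probability.

Induction gives a window, a weight $\omega_2$, and a kernel $T'$ of rank at most $D-1$. Put $\omega=\omega_1\omega_2$. A.e. on $\{\omega_2>0\}$ we have $\omega_1>0$, since $T'$ is appreciable. There (3) and $\omega_2\approx0$ also give $\omega\approx0$ and $T'\approx\omega_2T_1\approx\omega T$.

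*Case II: otherwise.* For every standard $s$, almost surely,

$$T(p,\ell)\text{ unlimited and }g(p')\ne0\ \Longrightarrow\ |S(p,\ell)|\le C|S(p',\ell)|\text{ for some standard }C. \tag{4}$$

Fix an unlimited $\Theta$ and standard $s,\delta>0$ such that $M=\{|T|>\Theta^2\}$ has $P_s(M)\ge\delta$. Keep the lines with $P_s(M\mid\ell)\ge\delta/2$. For each of them, let $t(\ell)>0$ be a median of $|S(\cdot,\ell)|$ conditioned on $M$.

Use (4) first with $(p,\ell)\in M$ at or above the median. It shows that $|S|/t$ is non-infinitesimal a.e. where $g\ne0$. Use it next with $(p',\ell)\in M$ at or below the median. It shows that $|S|/t$ is limited a.e. where $T$ is unlimited. In particular, $|g|t\ge\Theta$ a.e. on the retained part of $M$.

By Lemma 7, there is a rectangle of positive probability, made of retained lines and points with $g\ne0$, on which $|g|t\ge\Theta$ at all limited heights. Put $\omega=1/(|g|t)$ there and $\omega=0$ elsewhere, and let $T'=\omega T$. On the rectangle, $\omega\approx0$ and $|T'|=|S|/t$ is non-infinitesimal a.e. Thus $T$ is unlimited a.e. on it, and so $T'$ is also limited a.e. The window has not changed. □

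### 3.4 From polynomial moments to parities

The last lemma is a standard statement. For $J\in\mathbb N^k$ we write $\xi^J=\prod_i\xi_i^{J_i}$, and we write $\mathbf 1=(1,\dots,1)$.

**Lemma 8** *Let $\nu_h$, $h\in\mathbb R^m$, be finite measures on $\mathbb R^k$, supported in $|\xi|\le C(1+|h|)^C$. Suppose that every moment $Q_J(h)=\int\xi^J\,d\nu_h$ is a polynomial, and that $Q_{2\cdot\mathbf 1}\not\equiv0$. Suppose also that, whenever $h$ has no zero coordinate, every open orthant charged by $\nu_h$ has its sign vector in a given set $\Sigma(\operatorname{sign}h)$. Then some parity map satisfies $A(\sigma)\in\Sigma(\sigma)$ for all $\sigma$.*

*Proof* We use induction on $m$. If $m=0$, the condition $Q_{2\cdot\mathbf1}>0$ gives a charged orthant. Otherwise write $h=(t,h')$.

Each $Q_{2rJ}$ is a nonzero nonnegative polynomial, so $d_J(r)=\frac12\deg_tQ_{2rJ}$ is a nonnegative integer. It is convex in $r$ by Cauchy–Schwarz, and it grows at most linearly. So it is eventually affine, with an integer slope $\Lambda(J)$ satisfying $0\le\Lambda(J)\le C\sum_iJ_i$, and

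$$d_J(r)\le d_J(0)+r\Lambda(J)\quad\text{for all }r.$$

A polynomial of degree $n$ bounded by 1 on $[-1,1]$ is bounded by $(2|t|)^n$ for $|t|\ge1$. Apply this to $Q_{2rJ}(\cdot,h')$, take $2r$-th roots, and let $r\to\infty$. For $|t|\ge1$ we get

$$|\xi^J|\le C_J(1+|h'|)^{C_J}|t|^{\Lambda(J)}\quad\text{on the support of }\nu_h. \tag{5}$$

The function $\Lambda$ is homogeneous, and it is subadditive by Cauchy–Schwarz. It therefore extends to a continuous convex function on the open positive orthant. Let $y$ be a point of differentiability, let $J^0=\lfloor ny\rfloor$, and put $J^i=2J^0+e_i$ and $J^*=\sum_{i=1}^kJ^i$. Subgradients near $y$ tend to $\nabla\Lambda(y)$. So as $n\to\infty$,

$$\Lambda(J^i)-\Lambda(2J^0)\to\partial_i\Lambda(y),\qquad \Lambda(J^*)-k\Lambda(2J^0)\to\sum_i\partial_i\Lambda(y).$$

The values are integers, so for large $n$ we have $\Lambda(J^*)=\sum_i\lambda_i$, where $\lambda_i=\Lambda(J^i)$.

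Put $\eta_i=\xi^{J^i}/t^{\lambda_i}$. Choose $r_0$ and $c$ so that $d_{J^*}(r)=r\Lambda(J^*)+c$ for $r\ge r_0$. Let $\tilde\nu_{t,h'}$ be the image under $\eta$ of the measure

$$t^{-2c}(\eta_1\cdots\eta_k)^{2r_0}\,d\nu_{t,h'} .$$

As $|t|\to\infty$ its mass stays bounded, and by (5) so does its support. Its moments are Laurent polynomials in $t$ whose coefficients are polynomials in $h'$. Being bounded, they have the same limits at $+\infty$ and $-\infty$. Hence $\tilde\nu_{t,h'}$ converges weakly, in both directions, to one measure $\nu'_{h'}$. This family has polynomial moments and polynomially bounded support. Its moment of index $2\cdot\mathbf1$ is the leading coefficient in $t$ of $Q_{2(r_0+1)J^*}$, which is not identically zero.

Suppose that $h'$ has no zero coordinate and $\nu'_{h'}$ charges the open orthant $\tau$. Then so does $\tilde\nu_{t,h'}$ for large $|t|$ of either sign. Where all $\xi_i\neq0$, we have $\operatorname{sign}\eta_i=(\operatorname{sign}t)^{\lambda_i}\operatorname{sign}\xi_i$. Therefore

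$$\tau\in\Sigma(+1,\operatorname{sign}h'),\qquad((-1)^{\lambda_i}\tau_i)_i\in\Sigma(-1,\operatorname{sign}h').$$

Induction gives a parity map $A'$ whose values satisfy both conditions. Set $A_i(\sigma_1,\sigma')=\sigma_1^{\lambda_i}A_i'(\sigma')$. □

*Proof of Theorem 1* Suppose there is a counterexample for every $n$. By transfer there is one for $n=\rho^8$, with $\rho$ an unlimited power of two. Let $\Sigma(\sigma)$ be the set of sign vectors of $(T_i)_i$ that occur at grid pairs with $\operatorname{sign}h=\sigma$. We will find a parity map with values in these sets, which is a contradiction.

Call a window, a rectangle $R$, and $k$ kernels *admissible* if $R$ has positive probability, the kernels vanish outside $R$, and a.e. on $R$ they are nonzero with sign vector in $\Sigma(\operatorname{sign}h)$. To obtain admissible data, take $N=\rho^3$ and pull back the matrices by the maps

$$(u,z)\mapsto(\lfloor\rho^2u\rfloor,\lfloor\rho^4z\rfloor),\qquad(a,v)\mapsto(\lfloor\rho^2a\rfloor,\lfloor\rho^4v\rfloor+\tfrac12),$$

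extending by zero outside the grid. The grid height is $\rho^4h+O(\rho^3)$, which has the sign of $h$ a.e.

Choose admissible data with the least sum of ranks. Apply Proposition 1 to a sufficiently large positive multiple of $T_1$, taking for $Z$ the pairs of $R$ at which the sign condition fails. The resulting $T'$ has the sign of $T_1$ a.e. on the new rectangle. Replace $T_1$ by $T'$, and restrict all kernels to the intersection of the two rectangles. The data remain admissible. By minimality the rank has not dropped, so the window is unchanged. Repeat this for $T_2,\dots,T_k$. All $k$ kernels are now appreciable a.e. on one rectangle of positive probability.

For some standard $c>0$, the set $M=\{|T_1\cdots T_k|\ge c\}$ has positive probability. For a large standard $C_0$, Lemma 5 applies to $\sum_iT_i^2/C_0$, to $M$, and to the null set of sign failures. Restrict the kernels to the rectangle that it provides. By Lemma 4,

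$$|T_i|\le C(1+|h|)^C\quad\text{a.e.} \tag{6}$$

For each $J$ and each standard integer $s\ge1$, restrict the monomial $T^J$ to the pairs that satisfy (6) and $|h|\le s$. Apply Lemmas 1 and 2 to these countably many band functions. We obtain a frame in which (6) and the sign condition hold a.e., $M$ has positive volume, and each $T^J$ has a density $Q_J(h)$.

Each $Q_J$ is a polynomial. To see this, let $r$ exceed the rank of $T^J$. Draw points $p_i\in X_i$ and lines $\ell_j\in Y_j$, for $i,j\le r$, independently from standard bounded boxes. The determinant of $T^J(p_i,\ell_j)$ vanishes, and this stays true almost surely after truncation by (6). Each term in its expansion is a product of independent entries. Taking expectations gives

$$\det\Big[\int_{X_i\times Y_j}Q_J(h)\Big]_{i,j\le r}=0 .$$

So the integral operator with kernel $Q_J(z-ua-v)$ has finite-dimensional range. This range is closed in the space of distributions on points. It therefore contains $Q_J(z-ua)$ for every $a$, and also the derivatives at $a=0$, which are $(-u)^{|I|}\partial^IQ_J(z)$. Nonzero derivatives of different orders are linearly independent. Hence all derivatives of some order vanish, as required.

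Finally, push Loeb volume in this frame forward by the standard part of $(p,\ell,T_1,\dots,T_k)$, and disintegrate over $(p,\ell)$. The conditional measures have compact support by (6), and their moments are $Q_J(h)$. So they depend only on $h$, and weak limits define them for every $h$. The restriction on charged open orthants passes to these limits. Since $M$ has positive volume, $Q_{2\cdot\mathbf1}\not\equiv0$. Lemma 8 now gives the parity map. □

## 4 Can a bag be replaced by a smaller bag?

We first determine all reductions when the dimension exceeds the bag size.

**Theorem 2** *Let $F:\{\pm1\}^m\to\{\pm1\}$ and $G:\{\pm1\}^k\to\{\pm1\}$, and let $d\ge m+1$. Then $F$ in $\mathbb R^d$ reduces to $G$ if and only if $F=G\circ A$ for some parity map $A$.*

*Proof* Suppose that $F=G\circ A$. Work in the direct sum of the tensor powers of $\mathbb R^{d+1}$ of orders $0,\dots,m$. Take $\varepsilon_i\bigotimes_{j\in I_i}(x_j,1)$ as the $i$-th new instance, and $\bigoplus_r(w,b)^{\otimes r}$ as the new weight vector. The $i$-th score is $\varepsilon_i\prod_{j\in I_i}(\langle w,x_j\rangle+b)$, which has sign $A_i(\sigma)$.

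Conversely, suppose there is a reduction of dimension $D$. Identify $\mathbb R^{m+1}\subseteq\mathbb R^d$ with the affine space

$$\Big\{(\pi,\alpha,\beta)\in\mathbb R^m\times\mathbb R\times\mathbb R:\ \sum_j\pi_j=1\Big\}.$$

To a grid line $\ell=(a,v)$ assign the bag with instances $x_j=(e_j,-a_j,-v_j)$. To a grid point $p=(u,z)$ assign the hyperplane with score $\langle z,\pi\rangle+u\alpha+\beta$. The score of $x_j$ is then $h_j(p,\ell)\ne0$.

After the reduction, the scores of the $i$-th new instances form a matrix $T_i$ of rank at most $D+1$ with no zero entries. On the grid supplied by Theorem 1, every $\sigma$ occurs together with the new sign vector $A(\sigma)$, for one parity map $A$. Labels are preserved, so $F(\sigma)=G(A(\sigma))$. □

**Corollary 1** *Let $d\ge m+1$.*

1. *A monotone rule that depends on all $m$ inputs reduces to no rule with fewer inputs.*
2. *For $2\le t\le m$, the rule "at least $t$ of the $m$ instances are positive" does not reduce to $\mathrm{OR}_k$ for any $k$.*
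3. *Among the rules to which $F$ reduces, the least decision tree depth equals the parity decision tree depth of $F$.*

*Proof* For the first claim, a parity map with $k<m$ is invariant under flipping some nonempty set of coordinates. A monotone function with this invariance does not depend on those coordinates. For the second, the negative inputs of $\mathrm{OR}_k\circ A$ form an affine subspace or the empty set. The negative inputs of the threshold rule affinely span the cube without filling it. For the third, substituting parities into a decision tree gives a parity decision tree of the same depth, and every parity decision tree arises in this way. □

When $d\le m$, a further reduction becomes available. We use two published results about *fans*, which are certain sets of orderings of a field. No other property of fans is needed.

* **Generation theorem** (Andradas et al. 1996, Chap. V; Marshall 1996, Chaps. 3 and 7). Let $\mathbb F$ be an ordered field. Consider the points of the real spectrum of $\mathbb F[y_1,\dots,y_n]$ whose orderings extend that of $\mathbb F$. Let $\mathcal C$ be a subset defined by finitely many simultaneous strict inequalities, and let $r\ge1$. If the trace of $\mathcal C$ on every finite fan of such orderings, in every residue field, can be defined by $r$ strict inequalities, then so can $\mathcal C$.
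* **Bröcker's trivialization theorem** (Lam 1983). Every fan on a field has a valuation that is compatible with all its orderings, such that these induce at most two orderings on the residue field.

**Lemma 9** *Over an ordered field $\mathbb F$, any finite system of strict affine inequalities in $n\ge1$ variables is equivalent, in all ordered extensions, to $n$ strict polynomial inequalities with coefficients in $\mathbb F$.*

*Proof* Fix a fan as in the generation theorem and a trivializing valuation. Let $W$ be the $\mathbb F$-span of the images of $1,y_1,\dots,y_n$ in the field of the fan. The *type* of a nonzero element is its sign function on the fan, taken up to a global sign. Nonzero scalars do not change types, and the units of the valuation ring have at most two types.

Elements of $W$ with distinct types are linearly independent. Indeed, a vanishing linear combination has at least two terms of least valuation. Their ratios are units, so there are exactly two. The ratio of these two has residue $-1$ and is thus negative in every ordering. So their types agree, which is a contradiction.

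Since $\dim W\le n+1$ and $1\in W$, at most $n$ nonconstant types occur. The trace of the system on the fan is therefore empty or defined by at most $n$ of its inequalities. Apply the generation theorem. □

**Theorem 3** *Let $d\ge2$ and $m\ge1$, and put $k=\min(m,d-1)$. Then $\mathrm{OR}_m$ in $\mathbb R^d$ reduces to $\mathrm{OR}_k$, and it reduces to no rule with fewer than $k$ inputs.*

*Proof* By repeating instances, a reduction of $\mathrm{OR}_m$ to $G$ gives one of $\mathrm{OR}_k$ to $G$. Since $d\ge k+1$, Theorem 2 gives $\mathrm{OR}_k=G\circ A$. The fiber of $A$ through the all-negative input is a single point, and all nonempty fibers of a parity map have the same size. So $A$ is injective, and $G$ has at least $k$ inputs.

It remains to reduce $\mathrm{OR}_m$ to $\mathrm{OR}_n$ for $n=d-1$. Let $c$ be the coefficient vector of $m$ affine inequalities in $n$ variables over a real closed field. Apply Lemma 9 over $\mathbb Q(c)$ and clear denominators by squares. This gives an equivalent system

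$$g_1(c,y)>0,\ \dots,\ g_n(c,y)>0$$

of integer polynomials. For a fixed tuple $(g_i)$, equivalence is a first-order condition on $c$. By compactness of first-order logic, finitely many tuples cover all $c$. By quantifier elimination, each tuple works on a semialgebraic set of $c$.

Now take finite sets of bags and hyperplanes. After perturbing and scaling, each hyperplane has $b=\pm1$. We treat the two values in separate blocks of features, so fix $b$. A bag is negative when $\langle w,x_j\rangle+b<0$ for all $j$. View this as a system in $y=(w_2,\dots,w_d)$ whose coefficients depend affinely on $w_1$.

For each bag, the $w_1$-axis then splits into at most $q=q(m,d)$ consecutive intervals and points. On the $l$-th piece, the bag is negative exactly when $g_{1l}(w),\dots,g_{nl}(w)$ are all positive. Here the $g_{il}$ are polynomials whose degrees are bounded in terms of $m$ and $d$. Subtracting a small positive constant from each preserves this description on our finite set and makes all values nonzero.

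Discard the pieces that contain no hyperplane of the set. Choose numbers $\tau_l$ such that, for each of our hyperplanes in piece $l$, the index $l$ is the unique maximizer of $lw_1-\tau_l$. It suffices to place $\tau_{l+1}-\tau_l$ strictly between the values of $w_1$ that occur in consecutive pieces. For large $L$, the score

$$-\sum_{l}e^{L(lw_1-\tau_l)}g_{il}(w)$$

has the sign of $-g_{il}(w)$ on piece $l$. Take $(e^{Llw_1}w^I)_{l,I}$ as the new weight vector, and the coefficients of this score as the $i$-th new instance. The dimension depends only on $m$ and $d$, and all $n$ scores are negative exactly when the original bag is negative. □

For $2\le d\le m$, Theorem 3 gives a reduction that no parity map provides. The condition $d\ge m+1$ in Theorem 2 is therefore sharp.

The case of one vector also constrains convex programs, through a separation argument of the kind used by Chornomaz et al. (2025).

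**Corollary 2** *Let $d\ge3$ and $m\ge2$. For no finite $D$ can one assign convex sets $K(B,\pm1)\subseteq\mathbb R^D$ to all bags so that $K(B,+1)\cap K(B,-1)=\emptyset$, and $\bigcap_iK(B_i,Y_i)\ne\emptyset$ for every finite dataset with a consistent hyperplane.*

*Proof* Given finite sets of bags and hyperplanes, choose one point of the intersection for the labeling of each hyperplane. For each bag, the chosen points for its two labels have disjoint convex hulls, so an affine function strictly separates them. This is a reduction with $k=1$, contrary to Theorem 3. □

Here $K(B,Y)$ is the set of solutions with zero loss on a labeled bag. Unlike the theorem of Doran and Ray, the corollary needs no map from solutions to hyperplanes. It does require a fixed dimension and a loss defined bag by bag.

## 5 Conclusion

We have determined which changes of representation preserve MI hyperplane classifiers exactly, in a dimension independent of the dataset. For $d\ge m+1$, arbitrary feature maps give the same reductions between pooling rules as products of instance scores. For the standard rule and $d\ge2$, the irreducible bag size is $\min(m,d-1)$.

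The lower bounds use datasets with vanishing margin and require every label to be preserved, so they are compatible with the margin-dependent completeness of set kernels. They give no explicit rate. For bags below the critical size, it remains open how fast the dimension must grow with the number of bags or with the inverse margin.
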